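\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title[A One-Step Proof for the Rescaled Pure Greedy Algorithm]
{A One-Step Proof of the Convergence Rate of the Rescaled Pure Greedy
Algorithm for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the convergence rates of Gao and Petrova for the
Rescaled Pure Greedy Algorithm for convex optimization and for its weak
version. The proof examines a single, extremal step of the algorithm. It needs
no lemma on sequences, no induction and no summation over the steps.

\medskip
\noindent
{\bf Key Words:} Greedy Algorithms, Convex Optimization, Rates of Convergence.
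\end{abstract}
\maketitle

\section{Introduction}

A basic task of convex optimization is to approximate
$$
\inf_{x\in X}E(x),
$$
where the objective function $E$ is convex on a real Banach space $X$. When the
dimension of $X$ is large or infinite, one wants error bounds in which it plays
no role. Greedy algorithms deliver such bounds, see \cite{Z,T1,T2,DeT}. They
start from $x_0=0$ and at each step bring in one element of a {\it dictionary}
$\D$, that is, of a set of unit vectors with dense span. Their error after $m$
steps is
$$
e_m:=E(x_m)-E(\bar x),
$$
where $\bar x$ is a minimizer of $E$.

Building on \cite{P}, Gao and Petrova \cite{GP} introduced the Rescaled Pure
Greedy Algorithm for convex optimization, {\bf RPGA(co)}. It moves a prescribed
distance in a greedily chosen direction and then rescales the result. They
proved that $e_m={\mathcal O}(m^{1-q})$, where $q\in(1,2]$ is the order of
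smoothness of $E$. Their proof starts from two estimates in terms of the
derivative of $E$ in the chosen direction, one for the error and one for its
decrease. Substituting one into the other gives the recursion
\begin{equation}
\label{rec}
e_m\leq e_{m-1}-c\,e_{m-1}^{q/(q-1)},
\end{equation}
which is then solved by a separate inductive lemma, \cite[Lemma 4.2]{NP}. The
same scheme is followed for related algorithms in \cite{T1,T2,P,BBF}. The
quickest treatment of \eqref{rec} that we know of passes to the sequence
$e_m^{-1/(q-1)}$, bounds its increments by the tangent line inequality for a
negative power, sums them and inverts, see \cite[Lemma 3.7]{BBF}. Lemmas of
this kind are classical, see \cite[Chapter 2]{Po}.

Here we show that \eqref{rec} need be neither derived nor solved. To bound
$e_k$, we look only at the step $m\leq k$ for which $me_m$ is largest. At that
step the derivative cancels from the two estimates, and what remains says that
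the step has length ${\mathcal O}(1/m)$. The algorithm takes a short step only
when the error is already small, and this gives the theorem. Two lines of
arithmetic thus replace both the recursion and the lemma.

The two estimates, \eqref{descent} and \eqref{gap} below, are those of
\cite{GP}, and we prove them again. Comparing the relative decrease of the error
with $1/m$ is an idea found in the lemmas on sequences of DeVore and Temlyakov
\cite{DT} and of Temlyakov, see \cite[Section 3]{T2}. The product $me_m$ is a
familiar potential function, see \cite[Section 3]{BG}. There its increments are
summed, which costs a logarithm unless the potential is modified. Our
contribution is to maximize this product and to read off the length of one step.

Section \ref{prelim} fixes the assumptions on $E$. Section \ref{main} contains
the algorithm and the proof of its rate. Section \ref{weak} treats the weak
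version and recovers the explicit bounds of \cite{GP}.

\section{Preliminaries}
\label{prelim}

We write $\lan F,x\ran$ for the value of $F\in X^*$ at $x\in X$, and set
$$
\Omega:=\{x\in X:\ E(x)\leq E(0)\}.
$$
Throughout, $E:X\to\R$ is convex and attains its minimum at a point $\bar x$.
The following two conditions are taken from \cite{GP}.
\begin{itemize}
\item {\bf Condition 0:} The set $\Omega$ is bounded, and at every
$x\in\Omega$ the Fr\'echet derivative $E'(x)\in X^*$ exists and satisfies
$\|E'(x)\|\leq M_0$.
\item {\bf Uniform Smoothness (US):} For some $\alpha>0$, $M>0$ and
$1<q\leq 2$,
$$
E(x')-E(x)-\lan E'(x),x'-x\ran\leq\alpha\|x'-x\|^q
$$
whenever $x\in\Omega$ and $\|x'-x\|\leq M$.
\end{itemize}

By convexity, $E(x+t(y-x))-E(x)\leq t(E(y)-E(x))$ for $0<t\leq1$. Dividing by
$t$ and letting $t\to0$ gives the usual inequality
\begin{equation}
\label{convex}
E(x)-E(y)\leq\lan E'(x),x-y\ran,\qquad x\in\Omega,\ y\in X.
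\end{equation}

The size of $y\in X$ with respect to the dictionary is measured by
$$
\|y\|_1:=\inf\Big\{\sum_{\varphi\in\D}|c_\varphi|:\
y=\sum_{\varphi\in\D}c_\varphi\varphi\Big\}.
$$
If $\|y\|_1<\infty$, we apply $F\in X^*$ to such a representation term by term
and take the infimum to get
\begin{equation}
\label{dual}
|\lan F,y\ran|\leq\|y\|_1\sup_{\varphi\in\D}|\lan F,\varphi\ran|.
\end{equation}

\section{The Rate of the Rescaled Pure Greedy Algorithm}
\label{main}

We first recall the algorithm of \cite{GP}, which depends on a parameter $\mu$.

\medskip
\noindent
{\bf RPGA(co)($\mu,\D$):}
\begin{itemize}
\item {\bf Step $0$:} Set $x_0:=0$.
\item {\bf Step $m$:} If $E'(x_{m-1})=0$, stop and set $x_k:=x_{m-1}$ for all
$k\geq m$. Otherwise, select $\varphi_m\in\D$ with
\begin{equation}
\label{select}
g_m:=|\lan E'(x_{m-1}),\varphi_m\ran|
=\sup_{\varphi\in\D}|\lan E'(x_{m-1}),\varphi\ran|,
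\end{equation}
and define the step length $h_m\geq0$ by
\begin{equation}
\label{length}
g_m=\alpha\mu h_m^{q-1}.
\end{equation}
Put
$$
\hat x_m:=x_{m-1}-h_m\sgn\{\lan E'(x_{m-1}),\varphi_m\ran\}\,\varphi_m,
$$
and let $x_m$ be a minimizer of $E$ on $\{t\hat x_m:\ t\in\R\}$.
\end{itemize}

As in \cite{GP}, the selection \eqref{select} is assumed to be possible. If the
algorithm stops, it does so at a minimizer of $E$, by \eqref{convex}. For every
$m\geq0$, the function $t\mapsto E(tx_m)$ is smallest at $t=1$. Comparing with
$t=0$ and then differentiating at $t=1$, we see that
\begin{equation}
\label{orth}
x_m\in\Omega,\qquad \lan E'(x_m),x_m\ran=0.
\end{equation}

We can now prove the main result, \cite[Theorem 3.1]{GP}.

\begin{theorem}
\label{thm}
Let the convex function $E$ satisfy {\bf Condition 0} and {\bf US}, and let
$A:=\|\bar x\|_1<\infty$. If $\mu>\max\{1,\alpha^{-1}M_0M^{1-q}\}$, then the
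outputs of the {\bf RPGA(co)}$(\mu,\D)$ satisfy
$$
e_k=E(x_k)-E(\bar x)\leq C_1k^{1-q},\qquad k\geq1,
$$
where $C_1:=\alpha\mu^q(\mu-1)^{1-q}A^q$.
\end{theorem}

\begin{proof}
We may assume that $e_k>0$, so the algorithm has made $k$ steps without
stopping. Choose $m\in\{0,\ldots,k\}$ for which $me_m$ is largest. Then
$m\geq1$, $e_m>0$ and $(m-1)e_{m-1}\leq me_m$, that is,
\begin{equation}
\label{max}
m(e_{m-1}-e_m)\leq e_{m-1}.
\end{equation}
Since $g_m\leq M_0<\alpha\mu M^{q-1}$, we have $h_m<M$. Hence {\bf US} and
\eqref{length} give
\begin{equation}
\label{descent}
e_{m-1}-e_m\geq E(x_{m-1})-E(\hat x_m)\geq g_mh_m-\alpha h_m^q
=\frac{\mu-1}{\mu}\,g_mh_m,
\end{equation}
while \eqref{convex}, \eqref{orth} and \eqref{dual} give
\begin{equation}
\label{gap}
e_{m-1}\leq\lan E'(x_{m-1}),x_{m-1}-\bar x\ran
=-\lan E'(x_{m-1}),\bar x\ran\leq Ag_m.
\end{equation}
In particular, $0<e_m\leq e_{m-1}\leq Ag_m$. We insert \eqref{descent} and
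\eqref{gap} into the two sides of \eqref{max} and cancel $g_m$, which leaves
$$
mh_m\leq\frac{\mu A}{\mu-1}.
$$
Therefore, since $m\leq k$ and $q\leq2$,
\[
ke_k\leq me_m\leq mAg_m=\alpha\mu A\,(mh_m)^{q-1}m^{2-q}\leq C_1k^{2-q}.
\qedhere
\]
\end{proof}

The quantity $\|\bar x\|_1$ is not displayed in the statement of
\cite[Theorem 3.1]{GP}, but the proof there takes it to be finite, and the
resulting constant depends on it. Neither can be avoided. Indeed, let $\D$ be an
orthonormal basis of $\ell_2$ and let $E(x)=\|x-\bar x\|^2$, so that $\alpha=1$
and $q=2$. The output $x_k$ has at most $k$ nonzero coordinates. If $\bar x$ has
coordinates $i^{-3/4}$, $i\geq 1$, then $e_k\geq\sum_{i>k}i^{-3/2}$, which is
not ${\mathcal O}(1/k)$. If instead $\bar x$ is a fixed unit vector and the
basis is chosen so that $\bar x$ has $2k$ coordinates equal to $(2k)^{-1/2}$,
then $ke_k\geq k/2=\|\bar x\|_1^2/4$.

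\section{The Rate of the Weak Rescaled Pure Greedy Algorithm}
\label{weak}

The weak version in \cite{GP} is governed by two sequences,
$$
\ell_m\in(0,1],\qquad \mu_m>\max\{1,\alpha^{-1}M_0M^{1-q}\},\qquad m\geq1.
$$

\noindent
{\bf WRPGA(co)($\{\ell_m\},\{\mu_m\},\D$):}
\begin{itemize}
\item {\bf Step $0$:} Set $x_0:=0$.
\item {\bf Step $m$:} Proceed as in the {\bf RPGA(co)}, with \eqref{select} and
\eqref{length} replaced by
\begin{gather*}
g_m:=|\lan E'(x_{m-1}),\varphi_m\ran|
\geq\ell_m\sup_{\varphi\in\D}|\lan E'(x_{m-1}),\varphi\ran|,\\
g_m=\alpha\mu_mh_m^{q-1}.
\end{gather*}
\end{itemize}

The rescaling is unchanged, so \eqref{orth} still holds. In particular, all
errors vanish if $e_0=0$, and we leave this case aside. The argument of Section
\ref{main} applies once the steps are counted with weights.

\begin{theorem}
\label{wthm}
Let the convex function $E$ satisfy {\bf Condition 0} and {\bf US}, and let
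$A:=\|\bar x\|_1<\infty$ and $e_0=E(0)-E(\bar x)>0$. Then the outputs of the
{\bf WRPGA(co)}$(\{\ell_m\},\{\mu_m\},\D)$ satisfy
$$
e_k\leq\alpha A^q\bigg(C_2+\sum_{j=1}^k(\mu_j-1)
\Big(\frac{\ell_j}{\mu_j}\Big)^{\frac q{q-1}}\bigg)^{1-q},\qquad k\geq1,
$$
where $C_2:=(\alpha A^q/e_0)^{1/(q-1)}$.
\end{theorem}

\begin{proof}
Put $w_j:=(\mu_j-1)(\ell_j/\mu_j)^{q/(q-1)}$ and $W_m:=C_2+w_1+\cdots+w_m$.
Here $W_0=C_2>0$, because $A\geq\|\bar x\|>0$. Assume again that $e_k>0$, and
choose $m\in\{0,\ldots,k\}$ for which $W_me_m$ is largest. It is enough to show
that, for this one index,
\begin{equation}
\label{goal}
e_m\leq\alpha A^qW_m^{1-q},
\end{equation}
since then
$W_ke_k\leq W_me_m\leq\alpha A^qW_m^{2-q}\leq\alpha A^qW_k^{2-q}$.

If $m=0$, then \eqref{goal} holds with equality, by the definition of $C_2$. Let
$m\geq1$. Then $(W_m-w_m)e_{m-1}\leq W_me_m$. The estimate \eqref{descent} holds
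with $\mu_m$ in place of $\mu$, and \eqref{gap} holds with $Ag_m/\ell_m$ in
place of $Ag_m$. Thus $0<e_m\leq e_{m-1}\leq Ag_m/\ell_m$, and
$$
\frac{\mu_m-1}{\mu_m}\,g_mh_mW_m\leq W_m(e_{m-1}-e_m)\leq w_me_{m-1}
\leq\frac{w_mAg_m}{\ell_m}.
$$
Cancelling $g_m$ leaves $h_mW_m\leq A(\ell_m/\mu_m)^{1/(q-1)}$. Consequently,
$$
e_m\leq\frac{Ag_m}{\ell_m}=\alpha A\,\frac{\mu_m}{\ell_m}\,h_m^{q-1}
\leq\alpha A^qW_m^{1-q},
$$
which is \eqref{goal}.
\end{proof}

Dropping the term $j=1$ gives \cite[Theorem 4.1]{GP}, with the constant found in
its proof. For $\ell_j=1$ and $\mu_j=\mu$, Theorem \ref{wthm} reads
$$
e_k\leq\alpha\mu A^q\bigg(\Big(\frac{\alpha\mu A^q}{e_0}\Big)^{\frac1{q-1}}
+\frac{\mu-1}{\mu}\,k\bigg)^{1-q}.
$$
This is the explicit bound that ends the proof of \cite[Theorem 3.1]{GP}, with
$k-1$ improved to $k$.

\end{document}
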